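# Stalling in the Generation of Conjugate Directions under Convergent Cyclic Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazareth's Algorithm C revises pairs of search directions in a cyclic order, using rotations through $\pi/4$ of either sign. Nazareth found a class of cyclic patterns for which, on a positive definite quadratic, the directions tend to mutual conjugacy whatever signs are chosen. We study the class of all patterns with this property, when no revision is omitted. Membership is decidable, but not in elementary time: it is TOWER-complete. For every large $n$ the class contains a pattern on $n$ directions under which, for a suitable well conditioned quadratic and suitable signs, conjugacy does not improve at all for a number of cycles equal to a tower of twos of height proportional to $\log n$. Height $n^2$ is impossible.

**1. Introduction.** Powell [1], [2] showed how to bring search directions closer to mutual conjugacy without derivatives or exact line searches. One normalizes each direction using the curvature along it, and then applies an orthogonal transformation to the set. Nazareth [3] studied the version, called Algorithm C, that uses plane rotations through $\pm\pi/4$ in a cyclic order. Adapting an example of Hansen [4], he gave a pattern in four variables for which badly chosen signs prevent convergence. He then defined, by a short recursion, a class $P$ of patterns for which every choice of signs succeeds. Under these patterns every cycle makes progress.

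Later work on such classes has concerned the related Jacobi process. Hari and Begović Kovač [5] prove uniform reductions for a large class of generalized serial orderings. They also exhibit orderings under which the reduction in one cycle is arbitrarily small [6]. Random selection of pairs is treated by Detherage and Shah [7]. We know of no published description of all the convergent patterns for Algorithm C, nor of a published bound on how long such a pattern can delay progress.

Here we show that no criterion that can be checked in elementary time describes these patterns, and that no elementary function of the dimension bounds the delay. The results are stated in Section 2. Sections 3 and 4 are preparatory and apply known techniques. The main step is Theorem 5.1, by which a cyclic pattern can simulate a general system of dyadic orthogonal maps and linear tests. Two features of the algorithm make this difficult: every pair must be revised exactly once in a cycle, and the pattern has no control over the signs.

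**2. The Algorithm.**

2.1. *The Iteration.* Let $A$ be the positive definite Hessian of a quadratic. Let the columns of $D^{(k)}$ be $n$ independent directions of unit $A$-norm, and put $A^{(k)}=D^{(k)T}AD^{(k)}$. A *cyclic pattern* is an ordering of the $\mu=n(n-1)/2$ pairs of indices, repeated in every cycle.

If $(p,q)$ is the current pair, then $\Omega^{(k)}$ is the rotation through $\pi/4$ or $-\pi/4$ in the $(p,q)$ plane. The sequence of signs is called a *policy*. The iteration is

$$A^{(k+1)}=N^{(k)}\Omega^{(k)T}A^{(k)}\Omega^{(k)}N^{(k)},\tag{2.1a}$$

where the positive diagonal matrix $N^{(k)}$ restores the unit diagonal. The *weight* of the current pair is $\gamma_k=|A^{(k)}_{pq}|$. Before normalization the two altered diagonal entries are $1\pm\gamma_k$, so

$$\det A^{(k+1)}=\det A^{(k)}/(1-\gamma_k^2).\tag{2.1b}$$

Convergence to mutual conjugacy means $A^{(k)}\to I$. The line searches do not affect (2.1a), and we regard the iteration as continuing indefinitely. Every current pair is revised, as in the statement of Algorithm C in [3, 2.4.1].

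*Definition 1.* $P^*$ is the class of patterns for which $A^{(k)}\to I$ for every $A^{(1)}$ and every policy.

*Definition 2.* A run *stalls for $s$ cycles* if $A^{(1)}\ne I$ and every current pair in the first $s$ cycles has weight zero.

Theorem 5.1 of [3] gives $P\subset P^*$. By Lemma 5.5 of [3], a pattern in $P$ cannot stall for even one cycle.

2.2. *Results.* Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. *Elementary time* means time bounded by a fixed number of iterated exponentials. The class TOWER consists of the problems decidable in time $\operatorname{tow}(\varphi(\text{input length}))$ for some elementary $\varphi$. It strictly contains the problems decidable in elementary time, and completeness refers to elementary many-one reductions; see Schmitz [8].

THEOREM 2.1. *There is a constant $c>0$ such that, for every sufficiently large $n$, some pattern in $P^*$ on $n$ directions has the following property. For each $0<\rho<1$ there are a Hessian with eigenvalues $1-\rho,1,\dots,1,1+\rho$ and a policy for which Algorithm C, started from the coordinate directions, stalls for $\operatorname{tow}(\lfloor c\log n\rfloor)$ cycles. Throughout these cycles $\|A^{(k)}-I\|_2=\rho$.*

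*No pattern in $P^*$ on $n$ directions can stall for $\operatorname{tow}(n^2)$ cycles.*

THEOREM 2.2. *Deciding whether a pattern, given as a list of pairs, belongs to $P^*$ is TOWER-complete.*

The failing policy in [3, 4.1] has a period of two cycles. In general, failure is much harder to exhibit.

COROLLARY. *Every pattern outside $P^*$ fails to converge under some periodic policy. The least such period is not bounded by any elementary function of $n$.*

2.3. *Basic Relations.* During a stall $N^{(k)}=I$. Thus $E^{(k)}=A^{(k)}-I$ has zero diagonal and satisfies

$$E^{(k)}_{pq}=0,\qquad E^{(k+1)}=\Omega^{(k)T}E^{(k)}\Omega^{(k)}.\tag{2.3a}$$

A *signal* is a vector that evolves by $f^{(k+1)}=\Omega^{(k)T}f^{(k)}$. If its entries on the current pair have absolute values $a,b$, the new absolute values are

$$(a+b)/\sqrt2\quad\text{and}\quad|a-b|/\sqrt2.\tag{2.3b}$$

Either order can be obtained by choosing the sign of the rotation.

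**3. A Convergence Test for an Arbitrary Pattern.** A *system* on $\mathbb R^\nu$ is a finite alphabet with a subspace $K_a$ and an orthogonal matrix $Q_a$ for each letter $a$. A finite or infinite word $a_1a_2\cdots$ is *admissible* if there is an $x_1\ne0$ such that

$$x_t\in K_{a_t},\qquad x_{t+1}=Q_{a_t}x_t\qquad(t=1,2,\dots).$$

For a word $w$, these starting vectors together with zero form a subspace $K(w)$. The system *terminates* if it has no infinite admissible word.

The next lemma uses the counting argument of Lagarias and Wang [9] for Euclidean contractions. A related finiteness argument appears in [10].

LEMMA 3.1. *For a system with $b$ letters, put $g_0=0$ and $g_{j+1}=g_j+b^{g_j}$. If some word of length $g_\nu$ is admissible, so is some infinite periodic word.*

*Proof.* Suppose no infinite periodic word is admissible. We show by induction that $\dim K(w)\le\nu-j$ when $w$ has length $g_j$. This is clear for $j=0$.

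Let $w$ have length $g_{j+1}$, and suppose that $\dim K(w)=\nu-j>0$. For $0\le t\le b^{g_j}$, the image of $K(w)$ after $t$ letters lies in $K(w_t)$, where $w_t$ consists of the next $g_j$ letters. By the induction hypothesis it equals $K(w_t)$. Two of the words $w_t$ coincide. The letters between these two positions therefore carry a nonzero subspace onto itself and can be repeated for ever, a contradiction. $\square$

THEOREM 3.1. *A pattern lies outside $P^*$ if and only if it can stall for $\operatorname{tow}(n^2)$ cycles. In that case some run with a periodic policy stalls for ever. Membership in $P^*$ is a problem in TOWER.*

*Proof.* Form a system on the $\mu$-dimensional space of symmetric matrices with zero diagonal. Its $2^\mu$ letters are the choices of signs for one cycle. The space $K_a$ consists of the matrices that obey (2.3a) throughout that cycle, and $Q_a$ is an orthogonal extension of the resulting isometry. Since $I+\epsilon E$ is positive definite for small $\epsilon$, admissible words correspond to stalls.

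The numbers $G_j=\mu(g_j+1)$ satisfy $G_0=\mu$ and $G_{j+1}\le2\mu\,2^{\mu g_j}\le2^{G_j}$. Hence $g_\mu\le\operatorname{tow}(2\mu)\le\operatorname{tow}(n^2)$. By Lemma 3.1, a stall of this length yields a perpetual stall under a periodic policy.

Conversely, take a run that does not converge. By (2.1b) and Hadamard's inequality, $\det A^{(k)}$ increases to a limit $\delta\in(0,1]$, and $\gamma_k\to0$. Equality in Hadamard's inequality holds only at $I$, so $\delta<1$. Given $s$, choose a sequence of starts of cycles along which $A^{(k)}$ converges and the signs in the next $s$ cycles are always the same. The limit has determinant $\delta$, and by continuity it stalls for $s$ cycles.

Finally, all words of length $g_\mu$ can be examined by linear algebra over $\mathbb Q(\sqrt2)$ in time $\operatorname{tow}(n^2+O(1))$. $\square$

**4. Systems with Long Admissible Words.** Call a system *dyadic* if each $Q_a$ has entries in $\mathbb Z[1/2]$ and each $K_a$ is given as the null space of an integer matrix. Its *size* is the binary length of these data.

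This section supplies the systems to be simulated. We use Stockmeyer's method of nested counters [11]. We compare words by means of a free group of orthogonal matrices, as do Ambainis and Watrous [12].

4.1. *Three Components.*

(i) *Graphs.* To an edge $p\to q$ of a finite directed graph assign $K=\operatorname{span}(e_p)$ and a permutation matrix sending $e_p$ to $e_q$. The admissible words are the walks.

(ii) *Products.* Given several systems, select some tuples of their letters. To each tuple assign the tensor products of the subspaces and of the matrices. Then $K(w)$ is the tensor product of the corresponding spaces of the factors. Thus a word is admissible exactly when all its components are.

(iii) *Queues.* In $\mathbb R^5$ let $v_i=(1,1,1,1,1)^T-e_i$ and $\Theta_i=I-\frac12v_iv_i^T$, for $i=1,2,3$. These are reflections, and $v_i^Tv_j=3$ for $i\ne j$. If $k\ge1$ and consecutive indices differ, then

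$$2^k\Theta_{i_1}\cdots\Theta_{i_k}\equiv v_{i_1}v_{i_k}^T\not\equiv0\pmod 2,$$

so the product is not $\pm I$. Consequently, distinct words in the matrices $W_\alpha=(\Theta_1\Theta_3)^\alpha\Theta_2\Theta_3$, $\alpha=0,1,\dots$, have distinct products, even up to sign.

A queue is a system on the space of $5\times5$ matrices. Its letters are *idle*, *push $\alpha$* ($X\mapsto W_\alpha X$), *pop $\alpha$* ($X\mapsto XW_\alpha^T$), and *check*, for finitely many $\alpha$. A check requires $X$ to be scalar and leaves it unchanged. The other letters impose no condition. Between consecutive checks, the word pushed must equal the word popped.

4.2. *Rulers.* A *ruler of width $t$* is a nonterminating system whose letters are labeled *blank*, *unit* or *end*, with the following property. Every infinite admissible word has infinitely many ends, and exactly $t$ units between consecutive ends. The letters after one end, up to and including the next, form a *row*.

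Let $\mathcal A$ be a finite automaton that reads pairs of symbols. Write $w\to w'$ if it accepts the pair $(w,w')$ of words of length $t$. Form a product of the ruler, a graph on $(\text{states of }\mathcal A)\times\{0,1\}$, and queues numbered 0 and 1. For $\pi=0,1$ allow the following tuples, any queue not mentioned being idle:

- a blank, with a loop at $(p,\pi)$;
- a unit, with the edge $(p,\pi)\to(q,\pi)$, a pop of $\alpha$ from queue $\pi$ and a push of $\beta$ on queue $1-\pi$, whenever $\mathcal A$ has a transition from $p$ to $q$ reading $(\alpha,\beta)$;
- an end, with the edge $(p,\pi)\to(q,1-\pi)$ and a check of queue $\pi$, whenever $p$ is final and $q$ is initial.

In an infinite admissible word, each row is an accepting path of $\mathcal A$. The queues force the second word of one row to be the first word of the next. We thus obtain an infinite chain $w_0\to w_1\to\cdots$. Conversely, any finite or infinite chain gives an admissible word with one row for each arrow: start just after an end, with $w_0$ already pushed on the appropriate queue.

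LEMMA 4.1. (i) *For each $h\ge1$ there is a terminating dyadic system of size $2^{O(h)}$ with an admissible word of length $\operatorname{tow}(h)$.*

(ii) *Termination of dyadic systems is TOWER-hard.*

*Proof.* Let $\mathcal A$ be the two-state automaton that adds one modulo $2^t$, its state being the carry. In the product, keep the label *end* for ends at which the counter overflows. Relabel the other ends as units, and all remaining letters as blanks. This gives a ruler of width $2^t-1$.

A cycle with three edges is a ruler of width 2. After $h$ repetitions of the construction the width is some $t>\operatorname{tow}(h)$. Each repetition multiplies the dimension and the number of letters by at most a constant, and lengthens the entries by a bounded number of bits. The size is therefore $2^{O(h)}$.

For (i), apply the construction once more, with overflow forbidden. There is no infinite chain, but there is a chain with $2^t-1$ arrows.

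For (ii), take an instance of a problem in TOWER. In elementary time we can find $h$ and a deterministic one-tape machine that, started on a blank one-way tape, decides the instance in fewer than $\operatorname{tow}(h)$ steps. Write its configurations as words of length $t$. Let a rejecting configuration be its own successor, and let an accepting one have no successor.

Use an automaton with two tracks. The first counts modulo $2^t$. The second is reset to the initial configuration on overflow, and otherwise advances by one machine step. An infinite chain contains an overflow followed by $2^t-1$ correct steps. Hence one exists exactly when the machine rejects. $\square$

**5. Simulation of Systems by Cyclic Patterns.**

THEOREM 5.1. *There is a polynomial $\chi$ with the following property. Given a dyadic system of size $z$ and any $n\ge\chi(z)$, one can construct, in time elementary in $n$, a pattern on $n$ directions such that:*

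(i) *If the system has an admissible word of length $s$, there are orthonormal $u,v$ and a policy for which $A^{(1)}=I+\rho(uv^T+vu^T)$ stalls for $s$ cycles, for every $0<\rho<1$.*

(ii) *If the system terminates, the pattern belongs to $P^*$.*

5.1. *Definition of the Patterns.* Divide the indices into

$$L=L_1\cup L_0,\qquad R=R_1\cup R_0,\qquad T=T'\cup T''.$$

The sets $L_1,R_1$ of *data indices* each consist of $m$ *cells* of two indices. The sets $L_0,R_0$ of *work indices* each have $\ell$ members. We choose $m$ and $\ell$ later, and require

$$|T'|,\ |T''|>2(|L|+|R|)^2.\tag{5.1a}$$

An index *passes through* a list if it is paired with each member of the list in turn. The *column order* on a list is obtained by letting each member in turn pass through its predecessors. A cycle has four stages.

*Stage I.* Take all pairs in $L\times R$, in the order supplied by Lemma 5.5 below.

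*Stage II.*

(a) Take the pairs within $L_1$ in column order.

(b) Each member of $T'$ in turn passes through $L_1$ and then $L_0$.

(c) Take the pairs within $L_0$ in column order. Then each member of $L_0$ in turn passes through $L_1$.

(d) Each member of $T''$ in turn passes through $L_1$ and then $L_0$.

*Stage III.* Take the pairs within $T$ in column order.

*Stage IV.* Repeat Stage II with $R$ in place of $L$, except that members of $T$ pass through $R_0$ before $R_1$.

The sets $L_0,R_0,T',T''$ are always listed in a fixed order. The set $L_1$ is listed cell by cell, and within Stage II the order inside every cell is reversed after each pass. The same applies to $R_1$ in Stage IV. Every pair occurs exactly once.

5.2. *Proof of the Simulation.* We first explain how the parts fit together. A perpetual stall produces a nonzero signal that vanishes on $T$ once in each cycle. The many passes of Stages II and IV then force it to vanish on the work indices before and after Stage I. These zeros compel Stage I to perform one step of the system on an encoded vector. The free signs in the other stages may damage this vector. However, they can act in only boundedly many ways, however large $\ell$ and $|T|$ may be. We can therefore choose beforehand a code that detects all such damage. The proofs of the lemmas and of Theorem 5.1 are in Appendix A.

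The first lemma uses the mechanism behind convergence for the class $P$.

LEMMA 5.1. *If a run under such a pattern stalls for ever, some nonzero signal vanishes on $T$ during Stage III of every cycle.*

Call a pass *clean* for a signal if the entry on the passing index is zero both before and after it. Consider any finite sequence of passes, with fixed signs, through lists drawn from a set of $M$ indices. The passing indices lie outside this set and start with entry zero. Let $\Lambda\subset\mathbb R^M$ consist of the initial vectors for which all the passes are clean. Let $\Phi$ be the matrix that acts on $\Lambda$ as the passes do, and is zero on $\Lambda^\perp$. The essential point of the next lemma is that its first bound does not involve the number of passes.

LEMMA 5.2. (i) *$\Phi=B/\beta$, where $\beta\neq0$ and the entries of $B$ lie in $\mathbb Z[\sqrt2]$. These numbers and their algebraic conjugates have absolute value at most $2^{M^2}$.*

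(ii) *Suppose there are more than $2M^2$ passes, and that all begin with the same list $X$, or all end with it. Then every vector in $\Lambda$ is zero on $X$ throughout.*

Next comes the code.

LEMMA 5.3. *Let $\nu\ge2$ and $m=4\nu(\nu+1)+2\nu+1$. Let $\mathcal F$ be a finite nonempty family of subspaces of $\mathbb R^m\times\mathbb R^m$, each defined over $\mathbb Q(\sqrt2)$ and of dimension at most $m$. There is a dyadic $m\times\nu$ matrix $G$, with $G^TG=I$ and entries of binary length $O(m+\log|\mathcal F|)$, such that:*

(i) *for $x,x'\ne0$, the vectors $Gx$ and $Gx'$ have a common nonzero position;*

(ii) *if $(Gx,Gx')$ lies in a member of $\mathcal F$, then $x$ and $x'$ are linearly dependent.*

We encode $x$ by the $2m$ numbers

$$[x]=(\sqrt2\,|Gx|,\ |Gx|),$$

where absolute values are taken entrywise.

To describe Stage I we use *programs*. A program is a finite list of instructions acting on registers that hold nonnegative numbers. The instruction $H(i,j)$ replaces the contents of two registers by the numbers (2.3b), in either order. The instruction $Z(i)$ requires register $i$ to be zero. Some registers are *ports*, which hold the input and the output. The others start at zero and receive a final $Z$.

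An *execution* is a choice of orders that satisfies every $Z$. It preserves the Euclidean norm of the ports. The length of a program counts its registers and instructions. Note that two successive applications of $H(i,j)$ return the original numbers, in either order.

LEMMA 5.4. *Given a dyadic system on $\mathbb R^\nu$ and $G$ as in Lemma 5.3, there is a program with $2m$ ports, of length polynomial in the sizes of the system and of $G$, with the following property. It can take a nonzero input $y$ to $y'$ if and only if $y=[x]$ and $y'=[Q_ax]$ for some letter $a$ and some $x\in K_a$.*

A program may use the same two registers many times. The last lemma removes this repetition.

LEMMA 5.5. *Let a program with $2m$ ports be given. On each side, match its ports with the data indices, once for input and once for output. For some $\ell$ polynomial in its length, Stage I can be ordered so that:*

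(i) *If a signal vanishes on $L_0\cup R_0$ before and after Stage I, then its absolute values on $L_1$ are transformed by an execution, and so are those on $R_1$.*

(ii) *Let $u,v$ be supported in $L_1,R_1$, respectively, and let executions starting from their absolute values be given. The signs can be chosen so that $u,v$ end in $L_1,R_1$ with the resulting absolute values. Moreover, at each iteration one of $u,v$ vanishes on both members of the current pair.*

5.3. *Proof of the Results of 2.2.* By Theorems 3.1 and 5.1, the constructed pattern is in $P^*$ exactly when the system terminates. Lemma 4.1(ii) and Theorem 3.1 now give Theorem 2.2.

For Theorem 2.1, use Lemma 4.1(i) with $h=\lfloor c\log n\rfloor$, where $c$ is small enough that $\chi(z)\le n$ for large $n$. The matrix $uv^T+vu^T$ has eigenvalues $1,-1,0,\dots,0$, and (2.3a) preserves eigenvalues. The upper bound is Theorem 3.1.

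That theorem also gives the first assertion of the Corollary. For the second, use the system in its proof. If the policy $www\cdots$ fails, taking limits along multiples of its period shows that $w^\mu$ is admissible. Conversely, the decreasing spaces $K(w^j)$ are constant once two consecutive ones agree. Thus $K(w^\mu)\ne0$ implies a perpetual stall. An elementary bound on the least period would therefore give an elementary test for $P^*$, contrary to Theorem 2.2. $\square$

**6. Conclusion.** Any enlargement of $P$ that can be recognized in elementary time, and contains only convergent patterns, must omit infinitely many members of $P^*$. Nor can the guarantee of progress in one cycle be extended to $P^*$ by allowing an elementary number of cycles.

The heights $c\log n$ and $n^2$ in Theorem 2.1 do not match, and we have not determined the true height. Our results concern the conjugacy of the directions under the least favorable policy. They give no lower bound for a fixed or random choice of signs, or for the decrease of function values. Nazareth's convergence theorem also allows a pair of weight zero to be left unrevised; we make no claim about that variant.

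The test of Section 3 can be phrased as a termination problem for nondeterministic quantum programs. An exponential time bound for that problem is stated in [16]. That bound is incompatible with Theorem 2.2, and we do not use it.

**Appendix A.**

*Proof. Lemma 5.1.* During a stall the directions are transformed by the rotations alone. Hence $E^{(k)}$ is the matrix, in the current directions, of one fixed symmetric bilinear form $b$. Call a set of indices *null* when $b$ vanishes on the span of its current directions. Rotations entirely inside or entirely outside the set do not affect this property. Relations (2.3a) hold also with time reversed.

1. Suppose $z$ passes through a null list $X$. When it meets the $j$th member, its direction is a nonzero multiple of its original direction plus a combination of the first $j-1$ original directions of $X$. Since the weight is zero, the original direction of $z$ is $b$-orthogonal to that of the $j$th member. Thus $X\cup\{z\}$ is null, and it remains so during the pass. Reversing time, we see that $X$ is null before a pass if and only if it is null after it. By induction, any list is null after its pairs have been taken in column order.

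2. Suppose the members of a null set $Y$ pass in turn through a null set $X$, possibly with pairs inside $X$ taken between passes. Then $X\cup Y$ is null. Indeed, the original direction of the $j$th member of $Y$ is $b$-orthogonal to the original directions of its predecessors. By 1, it is also $b$-orthogonal to the directions of $X$ just before its pass. The span of these two sets contains the original directions of $X$, because modulo the passing direction each pass acts on $X$ by a nonsingular triangular matrix. By time reversal, the conclusion holds also if $Y$ is known to be null only at the end.

3. The set $L_1$ is null after II(a), and by 1 it is still null after II(b). Applying 2 to II(c) shows that $L$ is null. By 1, it is null before and after every pass in II(b) and II(d). The same holds for $R$ in Stage IV. The set $T$ is null during Stage III. By 2, both $L\cup T$ and $R\cup T$ are null during Stage III, so the rows of $E^{(k)}$ indexed by $T$ vanish then.

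A signal that starts as a nonzero column of $E^{(1)}$ stays in the range of $E^{(k)}$. It therefore has the required property. $\square$

*Proof. Lemma 5.2.* We call numbers in $\mathbb Z[\sqrt2]$ integral. As in Schmidt's theory of heights [13], we measure subspaces by their exterior coordinates.

1. In a pass through entries $y_1,\dots,y_r$, let $c_j$ be the passing entry after $j$ rotations. For suitable $\epsilon_j=\pm1$,

$$c_j=(c_{j-1}+\epsilon_jy_j)/\sqrt2,\qquad y_j'=(y_j-\epsilon_jc_{j-1})/\sqrt2.\tag{A.1}$$

Equivalently,

$$c_{j-1}=\sqrt2\,c_j-\epsilon_jy_j,\qquad y_j'=\sqrt2\,y_j-\epsilon_jc_j.\tag{A.2}$$

Put $c_r=0$ and use (A.2) backwards. The pass is clean exactly on the hyperplane

$$\lambda^Ty=\sum_j\epsilon_j2^{(j-1)/2}y_j=0.$$

There it is an isometry, and it agrees with an integral matrix. Its inverse is a clean pass in the opposite order, and so has the same properties. Both $\lambda$ and its conjugate have squared norm less than $2^M$.

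2. Let $\Lambda_t$ be the image of $\Lambda$ after $t$ passes. We construct nonzero integral multivectors $\omega_t$ that span the top exterior powers of the $\Lambda_t$ and correspond to one another under the passes.

With no passes, take $e_1\wedge\cdots\wedge e_M$. Now append passes one at a time. If the new $\lambda$ vanishes on the current final space, keep the current multivector $\omega$. Otherwise replace it by the contraction $\iota_\lambda\omega$. This is integral and represents the intersection with $\lambda^\perp$. In either case transport the result to the other times. By 1, this preserves integrality and norm.

There are at most $M$ replacements. Each multiplies the squared norm, and its conjugate, by at most $2^M$. Thus $\beta=\|\omega_t\|^2$ and its conjugate lie in $(0,2^{M^2}]$.

3. The orthogonal projector on $\Lambda_t$ has entries

$$\langle\iota_{e_i}\omega_t,\iota_{e_j}\omega_t\rangle/\beta,\tag{A.3}$$

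as one sees by expanding $\omega_t$ in an orthonormal basis of $\Lambda_t$. Now $\Phi$ is an integral matrix times the projector on $\Lambda$, so $\beta\Phi$ is integral. Both $\Phi^T\Phi$ and its conjugate are orthogonal projectors. Hence the entries of $\Phi$ and their conjugates are at most 1 in absolute value. This proves (i).

4. Suppose all $k>2M^2$ passes begin with index $i$. Each multiplies entry $i$ by $2^{-1/2}$, so the $(i,i)$ entry of the final projector is at most $2^{-k}$. If its numerator in (A.3) is nonzero, it is an algebraic integer whose conjugate is at most $2^{M^2}$. The numerator is then at least $2^{-M^2}$, and the entry is at least $2^{-2M^2}$, a contradiction.

Thus entry $i$ is always zero, and the passing entry is still zero on reaching the next member of $X$. Repeat the argument along $X$. If the passes end with $X$, reverse time. $\square$

*Proof. Lemma 5.3.* Put $m_2=2\nu(\nu+1)$ and $m_1=m_2+2\nu+1$, so that $m=m_1+m_2$.

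1. Any integer matrix $J$ with $\nu$ columns can be completed by $m_2$ integer rows to a matrix that has orthonormal columns after division by a power of 2. To see this, take the least $\kappa\ge0$ for which $4^\kappa$ is at least every absolute row sum of $J^TJ$. The form $4^\kappa\|x\|^2-\|Jx\|^2$ is then a sum of $\nu(\nu+1)/2$ terms $x_i^2$ and $(x_i\pm x_j)^2$, with nonnegative integer coefficients. Write each coefficient as a sum of four squares, and divide the completed matrix by $2^\kappa$.

We obtain $G$ in this way from an $m_1\times\nu$ matrix $J$.

2. For $\Gamma\in\mathcal F$, let $\Gamma'$ be its projection on the first $m_1$ coordinates of each factor. Suppose for the moment that $J$ has real entries algebraically independent over $\mathbb Q(\sqrt2)$. Suppose also that $(Jx,Jx')\in\Gamma'$ with $x,x'$ independent.

Complete $x,x'$ to a basis by coordinate vectors. The entries of $J$ then lie in the field generated by $x$, $x'$, at most $m$ coordinates of a point of $\Gamma'$, and $\nu-2$ columns of $J$. Comparing transcendence degrees gives

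$$m_1\nu\le2\nu+m+m_1(\nu-2).$$

This says that $m_1\le m_2+2\nu$, which is false.

3. The condition $(Jx,Jx')\in\Gamma'$ is a linear system in $2\nu$ unknowns whose coefficients are linear in $J$. Let $\Delta_\Gamma(J)$ be a minor of largest order that is not identically zero. Cramer's rule gives polynomial vectors that span the solutions whenever $\Delta_\Gamma(J)\ne0$. By 2, the expressions $x_ix_j'-x_jx_i'$ vanish identically on linear combinations of these vectors. So (ii) holds for $\Gamma$ whenever $\Delta_\Gamma(J)\ne0$.

4. The product of all the $\Delta_\Gamma$ and all $\nu\times\nu$ minors of $J$ is a nonzero polynomial of degree at most $\delta=2\nu|\mathcal F|+\nu2^{m_1}$. Choose $J$ with entries in $\{0,\dots,\delta\}$ at which it does not vanish. For $x\ne0$, the vector $Jx$ has at most $\nu-1$ zero entries. Since $m_1>2\nu-2$, (i) follows. $\square$

*Proof. Lemma 5.4.*

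1. *Conversions.* Let $V,W$ be dyadic matrices with $\nu$ orthonormal columns. We give a list of $H$ instructions, of polynomial length, that can turn $|Vx|$ into $|Wx|$ for every $x$, leaving zeros elsewhere. We use the denominator reduction of Amy, Glaudell and Ross [14], combined with reflections as in Kliuchnikov [15].

By (2.3b), $H$ instructions can imitate on absolute values any product of signed permutations and rotations through $\pi/4$. Let $v$ be a dyadic unit vector with denominator $2^\kappa$, $\kappa\ge1$. The number of odd entries of $2^\kappa v$ is divisible by 4. Change signs to make them congruent to 1 modulo 4, and apply

$$\tfrac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}\otimes\begin{bmatrix}1&1\\1&-1\end{bmatrix}$$

to each group of four. This takes four rotations per group and makes all entries even. After $\kappa$ rounds, $v$ has become a coordinate vector.

Place $V$ and $W$ on disjoint registers. Reduce their $j$th columns in this way, exchange the two coordinates, and undo the reductions. This exchanges the two columns and fixes their orthogonal complement. Doing so for every $j$ takes $Vx$ to $Wx$. By using intermediate registers we can also convert in place. A conversion has other outcomes as well, about which we assume nothing.

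2. *Tests.* A test is a list of instructions, with private auxiliary registers, that can be executed exactly when a given condition holds, and then changes nothing. We need tests for

$$a=0,\qquad a=2^{k/2}b,\qquad\{a',b'\}=\{a+b,|a-b|\}.$$

The first is $Z$. Applying $H$ with a zero register splits a number $a$ into two copies $a/\sqrt2$. Applying $H$, and then $Z$ to one output, is possible exactly when the inputs are equal, and it merges them.

Split each register concerned, and set one copy aside. On the spare copies, further splittings supply any duplicates and scalings needed. For the third condition, apply $H$ to copies of $a,b$. Check the required equalities by merging. Then repeat these $H$ instructions in reverse order, which can restore the spare copies. Finally, merge each spare copy into the copy set aside, and apply $Z$ to the private registers. In every execution the last mergers restore the original numbers.

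3. *A table.* Fix a letter $a$. Start from $\{0,e_1,\dots,e_\nu\}$, and repeatedly adjoin the missing member of a three-term arithmetic progression whose other two members are present. This permits negation, halving and addition. Using binary expansions, we obtain a set $\mathcal X$ of polynomial size containing the vectors $-e_i$ and the rows of $G$, of $GQ_a$, and of the matrix defining $K_a$.

A *table* has a register $\tau(\xi,\eta)$ for each unordered pair from $\mathcal X$, equal members being allowed. Its intended value is $2^{-\kappa}|(\xi-\eta)^Tx|$. For suitable $\kappa$, part 1 of the preceding proof shows that these values are among the entries of $|Wx|$, for a dyadic $W$ with orthonormal columns.

Test that $\tau(\xi,\xi)=0$. Test also, whenever $\xi$, $\xi\pm\delta$ and $\eta$ lie in $\mathcal X$, that

$$\{\tau(\xi-\delta,\eta),\,\tau(\xi+\delta,\eta)\}=\{\tau(\xi,\eta)+\tau(\xi,\xi+\delta),\ |\tau(\xi,\eta)-\tau(\xi,\xi+\delta)|\}.\tag{A.4}$$

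The intended values pass these tests. Conversely, if they are passed, then for some $x$

$$\tau(0,\eta)=2^{-\kappa}|\eta^Tx|\qquad(\eta\in\mathcal X).\tag{A.5}$$

To prove this, let $q$ be the unique quadratic form with $\tau(\xi,\eta)^2=q(\xi-\eta)$ on $\{0,e_1,\dots,e_\nu\}$. Taking $\eta=\xi$ and $\eta=\xi+\delta$ in (A.4) shows that the three values of $\tau$ within a progression are in the proportion $1:1:2$. Adding squares in (A.4) gives

$$\tau(\xi-\delta,\eta)^2+\tau(\xi+\delta,\eta)^2=2\tau(\xi,\eta)^2+2\tau(\xi,\xi+\delta)^2.$$

These relations determine the values at each newly adjoined point. Since $q$ obeys them too, $\tau(\xi,\eta)^2=q(\xi-\eta)$ throughout $\mathcal X$.

Now take $\xi=0$ and $\delta=e_i$ in (A.4), and subtract squares. Writing $q(\cdot,\cdot)$ for the bilinear form, we get $q(\eta,e_i)^2=q(\eta)q(e_i)$. If some $q(e_i)>0$, this gives (A.5). Otherwise every $q(e_j,e_i)$ is zero, and (A.5) holds with $x=0$.

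4. *One letter.* Write the contents of the ports as $(y^1,y^2)$, and proceed as follows.

(a) Test that $y^1=\sqrt2\,y^2$.

(b) Apply to $y^2$ the conversion from $G$ to $W$, and test the table.

(c) Using the entries (A.5), test that $x\in K_a$ and that $y^1=\sqrt2\,|Gx|$.

(d) Convert $y^1$ in place from $G$ to $GQ_a$. Test against the unchanged table that now $y^1=\sqrt2\,|GQ_ax|$.

(e) Apply to the table the conversion from $W$ to $GQ_a$, with result in $y^2$. Test that $y^1=\sqrt2\,y^2$.

This program can take $[x]$ to $[Q_ax]$ for every $x\in K_a$. The tests exclude any other input or output.

5. *Choice of letter.* Give each letter its own $2m$ registers. Using $H$ twice, allow each port to be exchanged with the corresponding register of each letter, and then apply $Z$ to the ports. Run all the programs of 4. Allow the exchanges again, and apply $Z$ to everything except the ports.

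After the first exchanges, each position is nonzero for at most one letter. By 4, every letter has received a vector of the form $[x]$. By Lemma 5.3(i), a single letter has therefore received the whole input. The final $Z$ instructions force its output back into the ports. Any letter can be selected in this way. $\square$

*Proof. Lemma 5.5.*

1. *Transfers.* Let $a_1,\dots,a_4$ lie in one of $L,R$, and $b_1,\dots,b_4$ in the other. Take the fourteen distinct pairs $(a_i,b_j)$ with

$$ij=11;\quad12,21;\quad13,31,24,42;\quad14,41,23,32;\quad34,43;\quad44.$$

The first seven spread an entry on $a_1$ equally, in absolute value, over all eight indices. The next four can merge these entries onto $b_4,a_4,b_3,a_3$. The next two can merge them onto $b_4,a_4$, and the last onto either of these. Thus an entry can be transferred to a target on either side. Conversely, suppose a signal on these eight indices starts on $a_1$ alone and ends on the target alone. Then its absolute value is preserved, by orthogonality.

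2. *The basic list.* Represent each register by an index. The ports start on data indices, and the other registers on unused work indices. Each transfer uses seven previously unused work indices, except that a final transfer has a data index as its target.

Transfer every port to a work index (round one), and then transfer every port again (round two). For $H(i,j)$, transfer register $i$ into $L_0$ and register $j$ into $R_0$, and pair the two targets. For $Z(i)$, abandon the index of register $i$ and assign it an unused one. At the end, transfer the ports to their output data indices.

Make two copies of this list on disjoint indices, one for $L_1$ and one for $R_1$, and carry out their rounds together. No pair is repeated.

3. *The remaining pairs.* Place all unused pairs of $L_0\times R_0$ at the very beginning.

After round one, let $8m^2+1$ otherwise unused members of $R_0$ pass through $L_1$ in a fixed order, and do the same with $L_0$ and $R_1$. Then insert all missing pairs between data indices and work indices not used in round one.

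After round two, insert the missing pairs between data indices and work indices used in round one, grouped by work index. Then insert $L_1\times R_1$. Every pair of $L\times R$ now occurs once.

4. *Verification.* Consider a signal as in (i). The initial pairs act on zeros. The special passes after round one are clean, since their passing indices do not occur again. By Lemma 5.2(ii) with $M=2m$, the data entries are zero at that point. The other pairs inserted there also act on zeros.

After round two, consider the work indices of round one in turn. Each passes through zero entries, so its entry is multiplied by a nonzero number. It is not used again and must end at zero. Hence it was already zero.

All inserted pairs therefore act on zeros. In the basic list, every newly used index and every abandoned index has entry zero, as does each data index before its final transfer. By 1, the transfers preserve absolute values, and the signal follows an execution. This proves (i).

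For (ii), choose signs that perform the transfers and the given executions. The two copies use disjoint indices, and the inserted pairs act on zeros. $\square$

*Proof. Theorem 5.1.*

1. *Choice of parameters.* By taking a product with a trivial system, we may assume that $\nu\ge2$. Take $m$ from Lemma 5.3. On either side, identify the data entries with $\mathbb R^{2m}$ so that positions $j$ and $m+j$ form a cell, position $j$ coming first in the first pass.

Let $\Pi'$ consist of one $H$ instruction for each pair of II(a), in reverse order. Let $\mathcal V$ be the set of maps of $\mathbb R^{2m}$ obtained by rotating through $\pm\pi/4$ in the planes of $\Pi'$, then in those of II(a), and then changing the signs of any entries.

Index $\mathbb R^{4m}$ by $R_1\cup L_1$. Take any matrix $\Phi$ of the form given in Lemma 5.2(i) with $M=4m$, any $X\in\{L_1,R_1\}$, any $V\in\mathcal V$, and any signed permutation matrix $V'$. Form the subspace

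$$\bigl\{(w,w'):\ y_X=V(\sqrt2w,w),\ \ (\Phi y)_X=V'(\sqrt2w',w')\ \text{ for some }y\perp\ker\Phi\bigr\}.\tag{A.6}$$

Let $\mathcal F$ consist of those subspaces (A.6) that have dimension at most $m$. This family depends only on $m$, and it has $2^{O(m^4)}$ members.

Choose $G$ by Lemma 5.3, and then a program $\Pi$ by Lemma 5.4. Choose $\ell$ by Lemma 5.5, for $\Pi$ followed by $\Pi'$. Give all remaining indices to $T$, divided as equally as possible. Condition (5.1a) holds once $n$ exceeds a polynomial in $z$.

Match the output ports with the data indices as above. Match the input ports in the same way if $|T|+\ell$ is even, and with the members of every cell interchanged if it is odd. All the searches in this construction take elementary time.

2. *Proof of* (i). Let $x_1,x_2,\dots$ be the vectors of an admissible word, scaled so that $[x_1]$ has norm 1. Let $u$ and $v$ hold $[x_1]$ on the input ports of $L_1$ and $R_1$, respectively. In Stage I, let $\Pi$ produce $[x_2]$ on both sides, and execute $\Pi'$ in any way. Choose the signs in II(a) to undo $\Pi'$.

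Each cell of $L_1$ now holds absolute values $(\sqrt2a,a)$ for some $a\ge0$. When a zero passing entry meets the first member, both entries become $a$ in absolute value. At the second member, choose the sign that returns the passing entry to zero. The cell then holds $(a,\sqrt2a)$, and the next pass meets it in the opposite order.

Thus every pass of Stage II can be made clean. After the $|T|+\ell$ passes through $L_1$, the signal $u$ has absolute values $[x_2]$ on the input ports and vanishes elsewhere. Stage III acts on zeros. In Stage IV treat $v$ in the same way. Repeat this for each letter of the word.

At every iteration, one of $u,v$ vanishes on both members of the current pair. Hence $\rho(uv^T+vu^T)$ keeps a zero diagonal and obeys (2.3a). This is the required stall.

3. *Proof of* (ii). Suppose the pattern is not in $P^*$. By Theorem 3.1 and Lemma 5.1, some nonzero signal vanishes on $T$ in every Stage III.

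Consider Stage IV of one cycle together with Stage II of the next. As initial data, take the entries on $R$ at the start of the former and those on $L$ at the start of the latter. Given these data, the two stages communicate only through $T$, which Stage I does not touch. We may therefore regard each member of $T$ as making one clean pass through

$$R_0,\ R_1,\ L_1,\ L_0.$$

By (5.1a), Lemma 5.2(ii) applies to $T'$ and to $T''$. So the entries on $R_0$ and $L_0$ vanish throughout parts (b) and (d). It follows that the passes in part (c) are clean as well. There are three consequences.

First, from the third cycle on, the hypothesis of Lemma 5.5(i) holds.

Second, parts (b)–(d) of the two stages act on $R_1\cup L_1$ by clean passes through those $4m$ indices alone. Their effect is thus given by one of the matrices $\Phi$ in 1.

Third, every pass enters $R_1$ with entry zero. By (A.1), the entries on $R_1$ undergo a nonsingular linear map that depends only on the signs. Every pass leaves $L_1$ with entry zero, so by time reversal the same is true of $L_1$. The subspaces (A.6) belonging to this $\Phi$ are therefore graphs of linear maps defined on subspaces of $\mathbb R^m$. They have dimension at most $m$, and so lie in $\mathcal F$.

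In Stage III of the third cycle the signal is supported in $L_1\cup R_1$. Choose a side $X$ on which it is nonzero. By the third consequence, and because executions preserve norms, it is nonzero on $X$ at the start of every later cycle.

By Lemmas 5.4 and 5.5, in each cycle $s\ge4$ the program $\Pi$ on this side takes some $[x_s]$ to $[Q_{a_s}x_s]$, where $0\ne x_s\in K_{a_s}$. Put $w=GQ_{a_s}x_s$ and $w'=Gx_{s+1}$. By (2.3b), after $\Pi'$ and part (a) the signal on $X$ is $V(\sqrt2w,w)$ for some $V\in\mathcal V$. After part (d) it is $V'(\sqrt2w',w')$ for some signed permutation $V'$.

Thus $(w,w')$ lies in a member of $\mathcal F$. By Lemma 5.3(ii), $x_{s+1}$ is a nonzero multiple of $Q_{a_s}x_s$. The infinite word $a_4a_5\cdots$ is therefore admissible, and the system does not terminate. $\square$

---

1. M. J. D. POWELL, "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *Comput. J.*, v. 7, 1964, pp. 155–162.
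2. M. J. D. POWELL, *Unconstrained Minimization Algorithms Without Computation of Derivatives*, Harwell Report HL72/1713, 1972.
3. L. NAZARETH, "Generation of conjugate directions for unconstrained minimization without derivatives," *Math. Comp.*, v. 30, 1976, pp. 115–131.
4. E. R. HANSEN, "On cyclic Jacobi methods," *J. Soc. Indust. Appl. Math.*, v. 11, 1963, pp. 448–459.
5. V. HARI & E. BEGOVIĆ KOVAČ, "Convergence of the cyclic and quasi-cyclic block Jacobi methods," arXiv:1604.05825.
6. E. BEGOVIĆ KOVAČ & V. HARI, "On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies," arXiv:1701.02334.
7. I. DETHERAGE & R. SHAH, "Matrix factorizations with uniformly random pivoting," arXiv:2505.02023.
8. S. SCHMITZ, "Complexity hierarchies beyond Elementary," *ACM Trans. Comput. Theory*, v. 8, 2016; arXiv:1312.5686.
9. J. C. LAGARIAS & Y. WANG, "The finiteness conjecture for the generalized spectral radius of a set of matrices," *Linear Algebra Appl.*, v. 214, 1995, pp. 17–42.
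10. Y. LI, N. YU & M. YING, "Termination of nondeterministic quantum programs," arXiv:1201.0891.
11. L. J. STOCKMEYER, *The Complexity of Decision Problems in Automata Theory and Logic*, Ph.D. thesis, M.I.T., 1974.
12. A. AMBAINIS & J. WATROUS, "Two-way finite automata with quantum and classical states," *Theoret. Comput. Sci.*, v. 287, 2002, pp. 299–311.
13. W. M. SCHMIDT, "On heights of algebraic subspaces and diophantine approximations," *Ann. of Math.*, v. 85, 1967, pp. 430–472.
14. M. AMY, A. N. GLAUDELL & N. J. ROSS, "Number-theoretic characterizations of some restricted Clifford+T circuits," *Quantum*, v. 4, 2020, article 252.
15. V. KLIUCHNIKOV, "Synthesis of unitaries with Clifford+T circuits," arXiv:1306.3200.
16. J. FU, H. JIANG, M. XU, Y. DENG & Z.-B. LI, "Algorithmic analysis of termination problems for nondeterministic quantum programs," arXiv:2402.15827.
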